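# Constant-factor oracle inequalities for the Pareto approximation of the tail at a selected threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** From an i.i.d. sample with a continuous distribution we select a threshold and a Pareto law for the excesses, and we measure the error at the selected threshold. The oracle uses the largest number $k^*$ of exceedances for which the Pareto bias does not exceed the noise. With a penalized choice of $k$, the Hill estimator recovers the fitted Pareto index and the law of the log-excess with truncated mean square error at most $C/k^*$. There is no logarithmic factor, and regular variation is not assumed. We then consider the truncated error of all excess quantiles, discounting the quantile of order $1-e^{-y}$ by a weight $v(y)$ of polynomial growth. A constant-factor oracle inequality is possible in the mean if and only if $v(y)\gtrsim\sqrt y$, and in probability if and only if $v(y)\gtrsim\sqrt{\log y}$. A second sample yields confidence intervals for the fitted index with coverage error at most $C/\sqrt{k^*}$.

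**Mathematics subject classification:** primary 62G32; secondary 62G05, 62C20.

**Keywords and phrases:** threshold selection, Hill estimator, fitted Pareto index, oracle inequality, price of adaptation, extreme quantiles.

## 1 Introduction

Let $X_{n,1}\ge\dots\ge X_{n,n}$ be the ordered values of an i.i.d. sample from a distribution function (d.f.) $F$ on $(0,\infty)$. A standard description of the tail takes $X_{n,k+1}$ as a threshold and models the relative excesses by a Pareto law. Its parameter is the estimator of Hill (1975),
$$\widehat\alpha_k=\frac1k\sum_{j=1}^k\log\frac{X_{n,j}}{X_{n,k+1}}.$$
The result depends heavily on $k$. Belzile and Davison (2026) review more than forty rules for choosing the threshold.

Most of the theory treats $\widehat\alpha_k$ as an estimator of the index of regular variation $\beta$. Hall and Welsh (1985) and Drees and Kaufmann (1998) obtain asymptotically optimal choices under exact second-order expansions. If the bias is only bounded, adaptation has a price. Carpentier and Kim (2015) and Boucheron and Thomas (2015) show that a power of $\log\log n$ must be lost, and that this loss suffices in probability. Lederer, Sabourin and Taheri (2025) give non-asymptotic bounds with a factor of the same type under regular variation alone. Uniformly valid confidence intervals for $\beta$ rest on a bound on the bias, a separation condition or a parametric second-order term; see Carpentier and Kim (2014), Sasaki and Wang (2022) and Zhou (2026).

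Grama and Spokoiny (2007) proposed to change the target. They observed that the Hill estimator follows the *fitted Pareto index*, the parameter of the Pareto law closest to the excess distribution, even when it is far from $\beta$. Their goal was an adaptive procedure whose risk is within a constant factor of the best one. They left open the choice of $k$ for the fitted index and mentioned penalization as a possible approach. The bounds they prove concern an approximating exponential model and involve the critical value of their tests. The closest later work is Grama and Spokoiny (2008). It gives a Kullback–Leibler oracle inequality with a factor $\log n$, the loss being evaluated at the threshold of the oracle.

In this paper the loss is evaluated at the threshold which the statistician reports. We show that the constant factor can then be attained, and we determine how strong the loss may be. For continuous $F$, let $k^*$ be the largest expected number of exceedances for which the Pareto bias is below the noise level (Definition 2.1). The results are as follows.

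1. For an explicit penalized choice of $k$, the Hill estimator is within order $(k^*)^{-1/2}$ of the fitted index, in truncated mean square. At the same threshold, the fitted Pareto law approximates the excess law to the same order (Theorem 6.1 and Corollary 6.2).
2. The price of adaptation grows with the depth of extrapolation. For the excess quantile of order $1-e^{-y}$, $y\le\log n$, it is $\sqrt y$ in the mean and $\sqrt{\log y}$ in probability. These orders are exact for the weighted losses (2.2) (Theorem 6.5 and Corollary 6.6).
3. With an independent second sample, the usual Gaussian interval is valid for the fitted index. It has the oracle length and needs no bound on the bias (Theorem 6.4).
4. In the Kolmogorov distance, a simpler rule matches the unrestricted oracle for every continuous $F$. For the quantile loss with weight $1+y$ no rule does, so some restriction on the oracle is needed there (Theorem 6.7).

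These results do not improve the estimation of $\beta$ and do not contradict the lower bounds quoted above. The constants are not optimized, and no claim is made about numerical performance.

Sections 2 and 3 introduce the problem and the statistics that we use. The procedures are described in Section 4, and Section 5 evaluates the oracle in examples. The theorems are stated in Section 6 and proved in Section 7.

## 2 The model and the problem

Throughout, $n\ge2$ and $F$ is a continuous d.f. on $(0,\infty)$. For $t>0$ with $F(t)<1$ put
$$s_t=-\log(1-F(t)),\qquad n_t=ne^{-s_t},\qquad F(x|t)=1-\frac{1-F(xt)}{1-F(t)},\quad x\ge1 .$$
For $z,y>0$ let
$$Q(z)=\log\inf\{x:1-F(x)\le e^{-z}\},\qquad Q_t(y)=Q(s_t+y)-\log t .$$
Thus $Q_t(y)$ is the logarithm of the quantile of order $1-e^{-y}$ of the excess d.f. $F(\cdot|t)$. We call $y$ the *depth*. For the Pareto d.f. $P_\theta(x)=1-x^{-1/\theta}$ the corresponding function is $\theta y$. The fitted Pareto index is the mean log-excess
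$$\nu(t)=\int_0^\infty Q_t(y)e^{-y}dy .$$
If $F$ has a positive continuous density $f$ on its support $(a,\infty)$, then $Q'(z)=\alpha(e^{Q(z)})$. Here $\alpha(x)=(1-F(x))/(xf(x))$ is the local Pareto index.

A *procedure* is a pair of positive statistics, a threshold $t$ and a parameter $\theta$. We use three measures of its error. The first is the normalized Wasserstein distance
$$W(t,\theta)=\int_0^\infty\Big|\frac{Q_t(y)}\theta-y\Big|e^{-y}dy\ \ge\ \Big|\frac{\nu(t)}\theta-1\Big| .\tag{2.1}$$
It is small only if $\theta$ is close to the fitted index and the Pareto law fits above $t$.

The second controls all quantiles. A *weight* is a continuous nondecreasing function $v$ on $[0,\infty)$ such that $v(0)=1$ and, for some $p\ge0$,
$$v(x+y)\le(1+x)^pv(y),\qquad x,y\ge0 .$$
Examples are $1$, $\sqrt{\log(e+y)}$, $\sqrt{1+y}$ and $1+y$. Define
$$\Delta(y;t,\theta)=\min\Big\{1,\frac{|Q_t(y)-\theta y|}{\theta(1+y)}\Big\},\qquad L_v(t,\theta)=\sup_{y>0}\frac{\Delta(y;t,\theta)}{v(y)} .\tag{2.2}$$
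The factor $\theta(1+y)$ is the customary normalization for the quantile estimator of Weissman (1978).

The third is the Kolmogorov distance
$$D(t,\theta)=\sup_{x\ge1}|F(x|t)-P_\theta(x)| .$$
If $F(t)=1$, all losses are set equal to $1$.

**Definition 2.1.** *Given $n$ and $v$, a threshold $t$ is admissible if, for some $\theta>0$,*
$$|Q_t(y)-\theta y|\le\theta\,n_t^{-1/2}(1+y)v(y)\qquad\text{for all }y>0 .\tag{2.3}$$
*The oracle number $k^*=k_n^*(F,v)$ is the supremum of $n_t$ over the admissible thresholds, with $\sup\emptyset=0$.*

This is the analogue of the "good" intervals and admissible locations of Grama and Spokoiny (2007, 2008), without a logarithmic factor. Nothing is required of $F$ below $t$.

The definition covers the usual bias–variance benchmark. Put
$$b(t)=\inf_{\theta>0}\sup_{y>0}\frac{|Q_t(y)-\theta y|}{\theta(1+y)v(y)},\qquad \bar b(t)=\sup_{t'\ge t,\ F(t')<1}b(t') .$$
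If $\bar b(t)<\infty$, the continuity of $F$ gives $t'\ge t$ with $n_{t'}^{-1/2}=\bar b(t)+n_t^{-1/2}$, and this $t'$ is admissible. Hence
$$(k^*)^{-1/2}\le\inf_t\big\{\bar b(t)+n_t^{-1/2}\big\} .\tag{2.4}$$
Our problem is to reach the accuracy $(k^*)^{-1/2}$ without knowing $F$ or $k^*$.

## 3 Residuals of the exponential model

Write $Z_j=\log X_{n,j}$, $H_j=-\log(1-F(X_{n,j}))$ and $H_{n+1}=0$. Almost surely $Z_j=Q(H_j)$. We recall Rényi's representation [see Reiss (1989)].

**Lemma 3.1.** *The r.v.'s $\xi_i=i(H_i-H_{i+1})$, $i=1,\dots,n$, are independent and standard exponential.*

The Hill estimator is the mean of the first $k$ normed log-spacings $Y_i=i(Z_i-Z_{i+1})$. For a Pareto sample, $Y_i=\theta\xi_i$. We measure departures from this homogeneous model by
$$r_{jk}=\sum_{i=j}^k\frac1i\Big(\frac{Y_i}{\widehat\alpha_k}-1\Big)=\frac{Z_j-Z_{k+1}}{\widehat\alpha_k}-d_{jk},\qquad d_{jk}=\sum_{i=j}^k\frac1i ,\tag{3.1}$$
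with $r_{k+1,k}=d_{k+1,k}=0$.

The first expression in (3.1) is a weighted cumulative sum for a change-point at $j$. The second is the $j$-th residual of the Pareto quantile plot. For a Pareto sample, $r_{jk}$ is at most of order $j^{-1/2}$. The exponential model serves only as motivation: the proofs concern the actual sample.

## 4 Adaptive selection of the threshold

### 4.1 The penalized procedure

Let $\mathcal I$ be any subset of $\{1,\dots,n-1\}$ that contains all the powers of two in this range. Let $\psi$ be one of the functions
$$\psi_1(d)=d,\qquad\psi_2(d)=\log(1+d).$$
The first is meant for bounds in the mean and the second for bounds in probability. With $\phi(x)=\sqrt x+x$, define the critical values
$$c_{jk}=10\,\phi\big(\psi(d_{jk})/j\big).$$

**STEP 1** For each $k\in\mathcal I$ compute
$$\Gamma_k=\frac1{\sqrt k}+\max_{1\le j\le k}\big(|r_{jk}|-c_{jk}\big)_+ .$$

**STEP 2** Let $\widehat k$ be the largest minimizer of $\Gamma_k$.

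**STEP 3** Report $\widehat t=X_{n,\widehat k+1}$ and $\widehat\alpha=\widehat\alpha_{\widehat k}$.

The procedure does not depend on the weight $v$. On the dyadic grid it needs $O(n)$ operations after sorting.

The form of $\Gamma_k$ follows Goldenshluger and Lepski (2011). Critical values that depend on a ratio of scales were used by Lepski, Mammen and Spokoiny (1997) and Dümbgen and Spokoiny (2001). Danielsson, Ergun, de Haan and de Vries (2019) select $k$ from the largest discrepancy between empirical and fitted quantiles.

What matters here is that each candidate $k$ is calibrated on its own scale, so that $n$ does not enter $c_{jk}$. A candidate that exceeds the oracle by a factor $e^d$ may hide a relative error of order $\sqrt{\psi(d)/k^*}$ in the slope. This error affects only the quantiles of depth about $d$ or more.

### 4.2 A variant for the Kolmogorov distance

Let $\widehat F_k$ be the empirical d.f. of the ratios $X_{n,j}/X_{n,k+1}$, $j\le k$. Let $(\widetilde k,\widetilde\theta)$ minimize
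$$\sup_{x\ge1}|\widehat F_k(x)-P_\theta(x)|+k^{-1/2}\tag{4.1}$$
over $\theta>0$ and the powers of two $k<n$. Put $\widetilde t=X_{n,\widetilde k+1}$. This is a penalized form of the minimum distance rules of Pickands (1975) and Clauset, Shalizi and Newman (2009).

## 5 Examples

**Example 5.1 (polynomial bias).** Suppose that $|\alpha(x)/\beta-1|\le K(1-F(x))^\rho$ on the support, where $K\ge1$ and $\rho>0$. Then $|Q_t(y)-\beta y|\le\beta K(n_t/n)^\rho y$. For every weight,
$$k^*\ge(n^\rho/K)^{2/(1+2\rho)} .$$
The lower bound of Boucheron and Thomas (2015) for the adaptive estimation of $\beta$ is proved on these classes, with $K=1$.

**Example 5.2 (the Hill horror plot).** Let $1-F(x)=(e/x)\log x$, $x\ge e$. Then $Q'=Q/(Q-1)$ and $Q''=-(Q')^3/Q^2$. For $z\ge1$ this gives $Q'(z)\asymp1$ and $-Q''(z)\asymp z^{-2}$. Taylor's formula with $\theta=Q'(s_t)$ and $v(y)=1+y$ shows that $k^*\ge c\log^4n$ for large $n$.

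**Example 5.3.** If $1-F$ is regularly varying with negative index, Potter's bounds [Bingham, Goldie and Teugels (1987)] give $k^*\to\infty$ for every weight. Regular variation is not necessary. For the standard exponential d.f., $Q(z)=\log z$, and $v(y)=1+y$ gives $k^*\ge c\log^2n$ for large $n$.

## 6 Theoretical results

From now on, $c$ and $C$ denote positive constants that depend only on the exponent $p$ of the weight.

### 6.1 Properties of the adaptive estimator

**Theorem 6.1.** *Let $F$ be continuous, let $v$ be a weight and let $t$ be admissible. Put $\varepsilon=n_t^{-1/2}$. There is a r.v. $V\ge1$ satisfying, for $x>1$,*
$$\mathbf P(V>x)\le40x^{-3}\ \text{ if }\psi=\psi_1,\qquad \mathbf P(V>x)\le3(\log x)^{-2}\ \text{ if }\psi=\psi_2,$$
*such that the following assertions hold almost surely with $\eta=\varepsilon V$.*

*A. For all $y>0$,*
$$\Delta(y;\widehat t,\widehat\alpha)\le C\Big(\varepsilon\sqrt{1+\psi(\min\{y,\log n\})}+\eta\,v(y)\Big).$$

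*B. On the event $\{\eta\le c\}$ we have $\widehat k^{-1/2}+|\log(n_{\widehat t}/\widehat k)|\le C\eta$, and*
$$\Big|\frac{Q_{\widehat t}(y)}{\widehat\alpha}-y\Big|\le C\eta(1+y)^{p+2}\qquad\text{for all }y>0 .\tag{6.1}$$

The theorem also covers Weissman's estimator $\widehat x_q=\widehat t\,(\widehat k/nq)^{\widehat\alpha}$ of the quantile $x_q$ of order $1-q$. Indeed, if $y=\log(n_{\widehat t}/nq)>0$, then
$$\log(x_q/\widehat x_q)=Q_{\widehat t}(y)-\widehat\alpha y+\widehat\alpha\log(n_{\widehat t}/\widehat k).$$

Put
$$\Pi_n(v)=\max_{0\le y\le\log n}\frac{\sqrt{1+y}}{v(y)} .$$

**Corollary 6.2.** *Let $\psi=\psi_1$. For every $n\ge2$, every continuous $F$ and every weight $v$,*
$$\mathbf E\min\Big\{1,\Big|\frac{\nu(\widehat t\,)}{\widehat\alpha}-1\Big|\Big\}^2\le\mathbf E\min\{1,W(\widehat t,\widehat\alpha)\}^2\le\frac C{k^*}$$
*and*
$$\mathbf E\,L_v(\widehat t,\widehat\alpha)^2\le\frac{C\,\Pi_n(v)^2}{k^*}.$$

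In Example 5.1 this gives the accuracy $K^{1/(1+2\rho)}n^{-\rho/(1+2\rho)}$ for the fitted index and the excess law. It holds for all $\rho$ and $K$ at once, with an absolute constant. On the same classes no estimator of $\beta$ has this property.

Under a shape restriction we also obtain a bound in the Kullback–Leibler distance, at a slightly higher threshold.

**Corollary 6.3.** *In Theorem 6.1, assume that $F$ has a positive continuous density on its support $(a,\infty)$ and that $\alpha(\cdot)$ is monotone. Assume also that $\kappa=\sup_{x>a}\nu(x)/\inf_{x>a}\alpha(x)$ is finite. Put $t'=\widehat t\,e^{2\widehat\alpha}$. Then, on $\{\eta\le c\}$,*
$$\mathrm{KL}\big(F(\cdot|t'),P_{\widehat\alpha}\big)\le C\eta^2\log(2\kappa).$$

Now suppose that a second independent sample of size $n$ from $F$ is available, for instance after splitting the data as in Cox (1975). Let $N$ be the number of its values above $\widehat t$, and let $\overline\alpha$ be their mean log-excess over $\widehat t$. Put
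$$T=\sqrt N\,\big(\overline\alpha/\nu(\widehat t\,)-1\big),$$
with $T=0$ if $N=0$.

**Theorem 6.4.** *Let $\psi=\psi_1$, let $F$ be continuous and let $k^*>0$. With $\Phi$ the standard normal d.f.,*
$$\sup_x|\mathbf P(T\le x)-\Phi(x)|\le\frac C{\sqrt{k^*}},\qquad\mathbf E\frac1{N+1}\le\frac C{k^*}.$$

Thus the set $\{\theta>0:|\overline\alpha/\theta-1|\le z/\sqrt N\}$ covers $\nu(\widehat t\,)$ with probability $2\Phi(z)-1+O((k^*)^{-1/2})$. As $k^*\to\infty$, its relative length is $O_{\mathbf P}((k^*)^{-1/2})$.

### 6.2 The price of adaptation

The dependence on the depth in Theorem 6.1A cannot be improved. Suprema over $F$ below are taken over all continuous d.f.'s.

**Theorem 6.5.** *Let $v$ be a weight, and let $L_v$ denote the loss of an arbitrary procedure.*

*A. If $2\le y\le\log n$, then*
$$\sup_F\sqrt{k^*}\,\mathbf E_FL_v\ge\frac{\sqrt y}{80\,v(y)} .$$

*B. There is an absolute constant $y_0$ such that, if $y_0\le y\le\log n$, then*
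$$\sup_F\mathbf P_F\Big(\sqrt{k^*}\,L_v\ge\frac{\sqrt{\log y}}{30\,v(y)}\Big)\ge\frac13 .$$

Combining Theorems 6.1 and 6.5 with Corollary 6.2 gives the following characterization.

**Corollary 6.6.** *For $n\ge8$ and every weight $v$,*
$$c\,\Pi_n(v)\le\inf_{\text{procedures}}\ \sup_F\sqrt{k^*}\,\mathbf E_FL_v\le C\,\Pi_n(v).$$
*The procedure with $\psi=\psi_1$ attains the upper bound for all weights simultaneously. Moreover:*

*(i) $\sqrt{k^*}L_v$ can be made bounded in the mean, uniformly in $n$ and $F$, if and only if $\inf_yv(y)/\sqrt{1+y}>0$;*

*(ii) $\sqrt{k^*}L_v$ can be made bounded in probability, uniformly in $n$ and $F$, if and only if $\inf_yv(y)/\sqrt{\log(e+y)}>0$.*

### 6.3 Comparison with the unrestricted oracle

For $\mathcal L=L_v$ or $\mathcal L=D$ define
$$R_n(F,\mathcal L)=\inf_{t,\theta}\big\{\mathcal L(t,\theta)+n_t^{-1/2}\big\}.$$

**Theorem 6.7.** *A. Let $\mathcal L=L_v$ or $\mathcal L=D$. For every continuous $F$ there is a continuous $F^\circ$ such that every procedure has mean loss at least $cR_n(F,\mathcal L)$ under $F$ or under $F^\circ$.*

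*B. For every continuous $F$, the procedure of Section 4.2 satisfies $\mathbf E\,D(\widetilde t,\widetilde\theta)\le CR_n(F,D)$ with an absolute constant $C$.*

*C. Let $v(y)=1+y$. For large $n$, every procedure satisfies*
$$\sup_F\frac{\mathbf E_FL_v}{R_n(F,L_v)}\ge c\,\frac{\log n}{\log\log n}.$$

By A and B, the rule (4.1) is within a constant factor of what can be guaranteed by a statistician who is told that the d.f. is $F$ or $F^\circ$. By (2.4), the same is true of the rule of Section 4.1 with $\psi=\psi_1$ in the loss $L_v$, under two conditions: $v(y)\ge\sqrt{1+y}$, and $\bar b(t)$ is bounded by a constant multiple of $\inf_\theta L_v(t,\theta)$.

The bound is also sharp in Example 5.2. There $Q_t(2)-Q_t(1)\asymp1$ and
$$|Q_t(3)-2Q_t(2)+Q_t(1)|\ge c(3+s_t)^{-2}.$$
Hence $R_n(F,L_v)\ge c\log^{-2}n$, which is the accuracy given by Corollary 6.2.

## 7 Proofs of the main results

### 7.1 Auxiliary statements

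Put
$$h_j=d_{jn},\qquad M_j=H_j-h_j=\sum_{i=j}^n\frac{\xi_i-1}i,\qquad\mu_j=\max_{j\le i\le n}|M_i| .$$
We shall use the elementary relations
$$\log\frac{k+1}j\le d_{jk}\le1+\log\frac kj,\qquad\sum_{j=1}^kd_{jk}=k,\qquad0\le\log\frac nk-h_{k+1}\le\frac1k .\tag{7.1}$$

**Lemma 7.1.** *For $1\le j\le n$ and $x>0$,*
$$\mathbf P\big(\mu_j>2\sqrt{x/j}+x/j\big)\le2e^{-x}.$$

*Proof.* For $|a|<1$ we have $-a-\log(1-a)\le a^2/(2(1-|a|))$. Also $\sum_{i\ge j}i^{-2}\le2/j$. Hence, for $|\tau|<j$,
$$\log\mathbf Ee^{\tau M_j}\le\frac{(2/j)\tau^2}{2(1-|\tau|/j)} .$$
The sequence $e^{\tau M_i}$, $i=n,n-1,\dots,j$, is a submartingale. Apply Doob's inequality for both signs of $\tau$, and optimize as in Bernstein's inequality [Boucheron, Lugosi and Massart (2013), Section 2.4]. □

**Lemma 7.2.** *Let $m\le n$ be a power of two and $u_j=\log(m/j)$. Let $U$ be the smallest integer $l\ge1$ such that*
$$\mu_j\le8\,\phi\big(\psi(\max\{u_j,l\})/j\big)\qquad\text{for all }j\le m .\tag{7.2}$$
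*Then $\mathbf P(U>l)\le5e^{-2\psi(l)}$ for every integer $l\ge0$.*

*Proof.* Let $l\ge1$. Divide $\{1,\dots,m\}$ into the blocks $m2^{-i-1}<j\le m2^{-i}$, $i\ge0$. Apply Lemma 7.1 to the smallest element of the $i$-th block, with
$$x_i=2\psi(i\log2)+2\psi(l).$$
For $j$ in this block, the smallest element exceeds $j/2$, and $x_i\le4\psi(\max\{u_j,l\})$. Outside the exceptional events we thus have $\mu_j\le2\sqrt{2x_i/j}+2x_i/j$, which implies (7.2). Since $\psi\ge\psi_2$, these events have total probability at most
$$2e^{-2\psi(l)}\sum_{i\ge0}(1+i\log2)^{-2}\le5e^{-2\psi(l)}.\qquad\square$$

For a continuous $F$ put $H=-\log(1-F)$. For $s,\delta\ge0$, define the d.f. $F^{s,\delta}$ by
$$-\log(1-F^{s,\delta})=H+\delta(H-s)_+ .$$
Let $\Lambda_{s,\delta}$ be the likelihood ratio of a sample of size $n$ from $F^{s,\delta}$ with respect to one from $F$.

**Lemma 7.3.** *If $s\le s'$, then*
$$\mathbf E_F\Lambda_{s,\delta}\Lambda_{s',\delta'}\le\exp(ne^{-s'}\delta\delta').$$
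*If $ne^{-s}\delta^2\le1/4$ and two nonnegative statistics satisfy $S+S'\ge a$, then $\mathbf E_FS+\mathbf E_{F^{s,\delta}}S'\ge a/2$.*

*Proof.* Under $F$, the r.v. $z=H(X_1)$ is standard exponential. The likelihood ratio of one observation equals $1$ for $z\le s$ and $(1+\delta)e^{-\delta(z-s)}$ for $z>s$. By direct integration, the product of the two ratios has mean
$$1+e^{-s'-\delta(s'-s)}\frac{\delta\delta'}{1+\delta+\delta'}\le1+e^{-s'}\delta\delta' .$$
This gives the first assertion. In the second, the total variation distance between the laws of the two samples is at most $\frac12(e^{1/4}-1)^{1/2}<\frac12$. □

**Lemma 7.4.** *If $Q$ is affine with slope $a$ on $[z,\infty)$, where $z\ge1$, then for all $t,\theta>0$*
$$L_v(t,\theta)\ge\frac{\min\{1,|a/\theta-1|\}}{5v(2z)} .$$

*Proof.* We may assume that $v(2z)L_v<1$, so that the truncation in (2.2) is inactive at the depths $z$ and $2z$. Since $Q_t(2z)-Q_t(z)=az$,
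$$z|a/\theta-1|\le(2+3z)v(2z)L_v\le5z\,v(2z)L_v.\qquad\square$$

### 7.2 Proof of Theorem 6.1

If $n_t<32$, take $V=1$. Then A is trivial, and B is void for $c<1/6$.

Let $n_t\ge32$. Put $s=s_t$, and let $m$ be the power of two with $n_t/16<m\le n_t/8$. Then $m\in\mathcal I$, and by (7.1)
$$8\varepsilon^2\le\frac1m\le16\varepsilon^2,\qquad h_{m+1}-s\ge\log4,\qquad h_j-s\le4+u_j\quad(j\le m).\tag{7.3}$$
Take $U$ from Lemma 7.2 and put $V=e^{2U/3}$. The bounds on the tail of $V$ follow from that lemma with $l=\lfloor\frac32\log x\rfloor$.

On $\{\eta>c\}$ assertion A is trivial, so we work on $\{\eta\le c\}$. By the choice of $c$, any quantity bounded by $C\eta$ may be assumed small. We use repeatedly that $\varepsilon U^ae^{U/2}\le C\eta$ for any exponent $a$ depending only on $p$.

Put $w(y)=(1+y)v(y)$, so that $w(x+y)\le(1+x)^{p+1}w(y)$. By (2.3), for $z>s$,
$$Q(z)=\log t+\theta\big(z-s+\omega(z)\big),\qquad|\omega(z)|\le\varepsilon w(z-s).\tag{7.4}$$

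*Step 1: the sample above the threshold of the oracle.* Since $\psi(d)\le d$, (7.2) gives
$$\mu_j\le16(U+u_j)j^{-1/2},\qquad j\le m .\tag{7.5}$$
In particular $\mu_m\le\mu_{m/2}\le C\varepsilon U\le C\eta$. With (7.3), this shows that for $j\le k\le m$
$$s<H_{k+1}<H_j\le s+C(U+u_j).\tag{7.6}$$
Hence (7.4) applies at these points. It gives $Z_j-Z_{k+1}=\theta(d_{jk}+\zeta_{jk})$, where
$$\zeta_{jk}=M_j-M_{k+1}+\omega(H_j)-\omega(H_{k+1})$$
and
$$|\zeta_{jk}|\le\mu_j+\mu_k+C\varepsilon(U+u_j)^{p+1}\le C(U+u_j)^{p+1}j^{-1/2}.\tag{7.7}$$

By (7.1), $\widehat\alpha_k/\theta-1=k^{-1}\sum_{j\le k}\zeta_{jk}$. Now $U+u_j\le(U+u_k)(1+\log(k/j))$, and the decreasing function $x^{-1/2}(1+\log(1/x))^{p+1}$ is integrable on $(0,1)$. Therefore
$$|\widehat\alpha_k/\theta-1|\le C(U+u_k)^{p+1}k^{-1/2},\qquad k\le m .\tag{7.8}$$

*Step 2: the value of the criterion.* Put $\bar\zeta=\widehat\alpha_m/\theta-1$. By (7.8), $|\bar\zeta|\le C\varepsilon U^{p+1}\le1/10$. Since
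$$r_{jm}=\frac{\zeta_{jm}-\bar\zeta d_{jm}}{1+\bar\zeta}$$
and $d_{jm}\le1+u_j$, the first bound in (7.7) yields
$$|r_{jm}|\le\tfrac{10}9\mu_j+C\varepsilon(U+u_j)^{p+2}.$$

Suppose that $u_j\ge U$. Then (7.2) and $d_{jm}\ge u_j$ give $\frac{10}9\mu_j\le0.9\,c_{jm}$. Moreover, by (7.3),
$$0.1\,c_{jm}\ge\sqrt{\psi(1)/j}\ge\varepsilon e^{u_j/2}.$$
Thus
$$|r_{jm}|-c_{jm}\le\varepsilon\big(C(2u_j)^{p+2}-e^{u_j/2}\big)\le C\varepsilon .$$

If $u_j<U$, then (7.5) gives $|r_{jm}|\le C\varepsilon U^{p+2}e^{U/2}$. Consequently
$$\Gamma_{\widehat k}\le\Gamma_m\le C\varepsilon U^{p+2}e^{U/2}.$$

In the rest of the proof we write $k=\widehat k$ and $\widehat s=H_{k+1}=s_{\widehat t}$. We have shown that
$$U^{p+1}k^{-1/2}\le C\eta,\qquad|r_{jk}|\le c_{jk}+C\eta\quad(j\le k+1).\tag{7.9}$$

*Step 3: the case $k\le m$.* By (7.9), $m/k\le CV^2$, so $u_k\le CU$. Relations (7.5), (7.6), (7.8) and (7.9) now give
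$$|M_{k+1}|\le C\eta,\qquad0<\widehat s-s\le CU,\qquad|\widehat\alpha/\theta-1|\le C\eta .$$
For $y\ge0$ it follows that $|\omega(\widehat s+y)|\le\varepsilon(1+CU)^{p+1}w(y)\le C\eta w(y)$. By (7.4),
$$\Big|\frac{Q_{\widehat t}(y)}{\widehat\alpha}-y\Big|=\Big|\Big(\frac\theta{\widehat\alpha}-1\Big)y+\frac\theta{\widehat\alpha}\big(\omega(\widehat s+y)-\omega(\widehat s)\big)\Big|\le C\eta w(y).\tag{7.10}$$

*Step 4: the case $k>m$.* Here $|M_{k+1}|\le\mu_m\le C\eta$. Put
$$g(y)=1+\psi(\min\{y,\log n\}),\qquad B(y)=\phi(\varepsilon^2g(y)).$$
The function $\psi$ is $1$-Lipschitz and $d_{jk}\le1+\log n$. Hence (7.3) and (7.9) imply
$$|r_{jk}|\le C(\eta+B(y))\qquad\text{if }m/2\le j\le k+1\text{ and }d_{jk}\le y+2 .\tag{7.11}$$
Put $y_1=H_m-\widehat s>0$.

First let $0<y\le y_1$. On this range we use only the monotonicity of $Q$. Choose $j\in[m,k]$ with $H_{j+1}<\widehat s+y\le H_j$. Then
$$Z_{j+1}\le Q(\widehat s+y)\le Z_j .$$
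Both $d_{jk}$ and $d_{j+1,k}$ differ from $y$ by at most $2\mu_m+1/m\le C\eta\le1$. Applying (7.11) to $j$ and $j+1$, we get
$$\Big|\frac{Q_{\widehat t}(y)}{\widehat\alpha}-y\Big|\le C(\eta+B(y)),\qquad0<y\le y_1 .\tag{7.12}$$

Now let $y>y_1$, and put $d=d_{m/2,m-1}\in[\log2,1]$. We have $d_{mk}\le y+1$ and $d_{m/2,k}\le y+2$. So (7.11) and (7.7) give two evaluations of the same increment:
$$\Big|\frac{Z_{m/2}-Z_m}{\widehat\alpha}-d\Big|\le C(\eta+B(y)),\qquad\Big|\frac{Z_{m/2}-Z_m}\theta-d\Big|\le C\eta\le\frac d2 .$$
Taking their ratio, we obtain
$$|\theta/\widehat\alpha-1|\le C(\eta+B(y)).\tag{7.13}$$
With $z=y-y_1$, (7.4) gives
$$Q_{\widehat t}(y)=Q_{\widehat t}(y_1)+\theta z+\theta\big(\omega(H_m+z)-\omega(H_m)\big).$$
By (7.6), the last difference of values of $\omega$ is at most $C\eta w(y)$ in absolute value. Using (7.12) at $y_1$ and (7.13), we conclude that
$$\Big|\frac{Q_{\widehat t}(y)}{\widehat\alpha}-y\Big|\le C(1+y)\Big(B(y)+\eta\,(1+B(y))\,v(y)\Big).\tag{7.14}$$

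*Step 5: conclusion.* By (7.10) and (7.12), inequality (7.14) holds for all $y>0$ in both cases.

If $\varepsilon^2g(y)\le1$, then $B(y)\le2\varepsilon\sqrt{g(y)}\le2$, and (7.14) gives A. Otherwise $\Delta\le1\le\varepsilon\sqrt{g(y)}$, and A holds again.

Since $B(y)\le2\varepsilon(1+y)$ and $v(y)\le(1+y)^p$, (7.14) also gives (6.1). Finally,
$$\log(n_{\widehat t}/k)=\log(n/k)-h_{k+1}-M_{k+1}.$$
The rest of B follows from (7.1), (7.9) and $|M_{k+1}|\le C\eta$. □

### 7.3 Proofs of Corollaries 6.2 and 6.3

For Corollary 6.2 we may assume $k^*>0$. Choose an admissible $t$ with $n_t\ge k^*/2$. Theorem 6.1A and the monotonicity of $v$ give $L_v\le C\Pi_n(v)\eta$. Integrating (6.1) gives $W\le C\eta$ on $\{\eta\le c\}$, so $\min\{1,W\}\le C\eta$ everywhere. It remains to use (2.1) and $\mathbf EV^2\le C$.

For Corollary 6.3, (6.1) shows that $1\le s_{t'}-\widehat s\le3$. Since $Q'$ is monotone, for $y\ge1$ the value $Q'(\widehat s+y)$ lies between the increments of $Q_{\widehat t}$ over $[y-1,y]$ and $[y,y+1]$. Hence
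$$|Q'(\widehat s+y)/\widehat\alpha-1|\le C\eta(1+y)^{p+2},\qquad y\ge1 .$$

The log-excess over $t'$ has density $e^{-y}/Q'(s_{t'}+y)$ at the point $Q_{t'}(y)$. Integration by parts gives
$$\mathrm{KL}\big(F(\cdot|t'),P_{\widehat\alpha}\big)=\int_0^\infty G\Big(\frac{Q'(s_{t'}+y)}{\widehat\alpha}-1\Big)e^{-y}dy,$$
where $G(x)=x-\log(1+x)$. For $x>0$ we have $G(x-1)\le4(x-1)^2(1+\log^+(1/x))$. Also $\widehat\alpha\le2\nu(\widehat t\,)$, so that $Q'/\widehat\alpha\ge1/(2\kappa)$. As $\kappa\ge1$, the assertion follows. □

### 7.4 Proof of Theorem 6.4

Choose an admissible $t$ with $n_t\ge k^*/2$. Condition on the first sample and suppose that $\eta\le c$.

Given $N$, the log-excesses of the second sample, divided by $\widehat\alpha$, are independent copies of $Q_{\widehat t}(\xi)/\widehat\alpha$, where $\xi$ is standard exponential. By (6.1), this r.v. differs from $\xi$ by at most $C\eta$ in $L^3$. Its mean and standard deviation are therefore $1+O(\eta)$, and its third moment is bounded. By the Berry–Esseen inequality, the conditional d.f. of $T$ differs from $\Phi$ by at most
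$$C\big(\eta+(N+1)^{-1/2}\big).$$
This bound is trivially valid for $N=0$ as well.

The r.v. $N$ is binomial with mean $n_{\widehat t}$. By Theorem 6.1B, the conditional mean of $(N+1)^{-1}$ is at most $1/n_{\widehat t}\le C\eta^2$.

Given the first sample, the two quantities in the theorem are thus bounded by $C\eta$ and $C\eta^2$. On $\{\eta>c\}$ these bounds are trivial. Taking expectations completes the proof. □

### 7.5 Proof of Theorem 6.5

Part A adapts the constrained risk argument of Lepski (1990) and Brown and Low (1996). Part B uses alternatives at many scales, as do Carpentier and Kim (2015).

Let $F_0=P_1$. Fix $\lambda>0$ with $\lambda^2\le y/2$. For $1\le s\le y/2$ put
$$\delta_s=\lambda e^{s/2}n^{-1/2},\qquad F_s=F_0^{s,\delta_s}.$$
Since $y\le\log n$, we have $\delta_s\le1$. The function $Q$ of $F_s$ has slope $1/(1+\delta_s)$ on $[s,\infty)$. Hence $k^*(F_0)=n$ and $k^*(F_s)\ge ne^{-s}$.

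Let $\theta$ be the parameter reported by the procedure. For $0<\delta\le\delta_s$ let $A=\{|1/\theta-1|\le\delta/2\}$. On $A$ we have $1/(\theta(1+\delta_s))\le1-\delta_s/4$. Lemma 7.4, with $z=1$ and $z=s$, gives
$$L_v\ge\frac\delta{10v(y)}\ \text{ on }A^c\text{ under }F_0,\qquad\sqrt{k^*}L_v\ge\frac\lambda{20v(y)}\ \text{ on }A\text{ under }F_s .\tag{7.15}$$

*Part A.* Take $s=y/2$, $\lambda^2=s/2$ and $\delta=\delta_s$. Denote the supremum in the theorem by $\pi$, and suppose that $\pi<\lambda/(40v(y))$. By (7.15) and Markov's inequality,
$$\mathbf P_{F_0}(A^c)\le\frac{10v(y)\pi}{\delta_s\sqrt n}\le\frac14e^{-s/2}.$$
By the Cauchy–Schwarz inequality and Lemma 7.3,
$$\mathbf P_{F_s}(A^c)^2\le e^{\lambda^2}\mathbf P_{F_0}(A^c)\le\frac14 .$$
The second bound in (7.15) now gives $\pi\ge\lambda/(40v(y))$, a contradiction. Since $\lambda=\sqrt y/2$, part A is proved.

*Part B.* Take $\lambda^2=\frac12\log y$ and $\delta=\lambda n^{-1/2}$. Let $\overline{\mathbf P}$ be the average of the laws $\mathbf P_{F_s}$ over $s=1,\dots,J$, where $J=\lfloor y/2\rfloor$. Let $\overline\Lambda$ be its density with respect to $\mathbf P_{F_0}$. By Lemma 7.3 and the inequality $e^{\lambda^2x}\le1+xe^{\lambda^2}$, $0\le x\le1$,
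$$\mathbf E_{F_0}\overline\Lambda^2\le\frac1{J^2}\sum_{s,s'}\exp\big(\lambda^2e^{-|s-s'|/2}\big)\le1+\frac{5\sqrt y}J .$$
For $y\ge y_0$ the total variation distance between $\overline{\mathbf P}$ and $\mathbf P_{F_0}$ is therefore at most $1/3$. Hence $\mathbf P_{F_0}(A^c)\ge1/3$, or $\mathbf P_{F_s}(A)\ge1/3$ for some $s$. In both cases (7.15) gives the assertion. □

### 7.6 Proof of Theorem 6.7

*Part A.* We use a two-point local comparison in the spirit of Cai and Low (2015). Write $R=R_n(F,\mathcal L)\le2$, and put
$$k=\min\{n,4/R^2\},\qquad s=\log(n/k),\qquad\delta=\frac1{2\sqrt k},\qquad F^\circ=F^{s,\delta}.$$
Then $R/4\le\delta\le1/2$ and $ne^{-s}\delta^2=1/4$. Denote quantities computed under $F^\circ$ by the same superscript. By Lemma 7.3, it suffices to show that $\mathcal L+\mathcal L^\circ\ge cR$ for every pair $(t,\theta)$ with $F(t)<1$.

If $n_t>k$, then $k=4/R^2$, and $\mathcal L\ge R-n_t^{-1/2}\ge R/2$.

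If $n_t\le k$, then $1-F^\circ(x|t)=(1-F(x|t))^{1+\delta}$. At a point where $1-F(x|t)=e^{-1}$ this gives $D+D^\circ\ge\delta/4$. It also gives $Q_t^\circ(1+\delta)=Q_t(1)$. Comparing the depths $1$ and $1+\delta$ in (2.2), we get $3v(2)(L_v+L_v^\circ)\ge\delta$, whether or not the truncation is active.

*Part B.* Fix $(t,\theta)$ and put $\varepsilon=D(t,\theta)+n_t^{-1/2}$. We may assume $n_t\ge32$. Choose $m$ as in Section 7.2, and put
$$S_k=\sup_x|\widehat F_k(x)-F(x|X_{n,k+1})| .$$
Given $X_{n,k+1}$, this is the Kolmogorov statistic of $k$ i.i.d. observations [Reiss (1989)]. Hence $\mathbf P(\sqrt kS_k>x)\le2e^{-2x^2}$ [Massart (1990)].

By Lemma 7.1, $\mathbf P(\mu_m>1)\le2e^{-m/9}$. If $\mu_m\le1$, then (7.3) gives $0<H_{m+1}-s_t\le5$. The Pareto law is unchanged when the threshold is raised. Also,
$$\Big|\frac ab-\frac{a'}{b'}\Big|\le\frac{|a-a'|+|b-b'|}b\qquad\text{for }0\le a'\le b',\ b,b'>0 .$$
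Therefore $D(X_{n,m+1},\theta)\le2e^5D(t,\theta)$ on $\{\mu_m\le1\}$. The minimum $\widetilde\Gamma$ of (4.1) thus satisfies
$$\widetilde\Gamma\le S_m+m^{-1/2}+2e^5D(t,\theta)+\mathbf 1\{\mu_m>1\},$$
so that $\mathbf E\widetilde\Gamma^4\le C\varepsilon^4$. It follows that
$$\mathbf P(\widetilde k=k)\le\mathbf P(\widetilde\Gamma\ge k^{-1/2})\le C\varepsilon^4k^2 .$$
By the Cauchy–Schwarz inequality, summing over the powers of two,
$$\mathbf ES_{\widetilde k}\le C\sum_kk^{-1/2}\min\{1,\varepsilon^2k\}\le C\varepsilon .$$
Since $D(\widetilde t,\widetilde\theta)\le\widetilde\Gamma+S_{\widetilde k}$, it remains to take the infimum over $(t,\theta)$.

*Part C.* Put $s=\frac12\log n$, $r=4\log s$ and $\delta=\frac12s^2n^{-1/4}$. For large $n$ we have $2\le r\le s$ and $\delta\le1$. Define $F_2$ by $Q(0+)=0$, with $Q'=1/(1+\delta)$ on $(s,s+r)$ and $Q'=1$ elsewhere. Put $F_1=F_2^{s+r,\delta}$. The function $Q$ of $F_1$ has slope $1/(1+\delta)$ on $[s,\infty)$, and $ne^{-s-r}\delta^2=1/4$.

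Using the pair $(e^s,1/(1+\delta))$ for $F_1$ and the pair $(1,1)$ for $F_2$, we obtain
$$R_n(F_1,L_v)\le n^{-1/4}=\frac{2\delta}{s^2},\qquad R_n(F_2,L_v)\le\frac{\delta r}{s^2}+n^{-1/2}.$$
Both quantities are at most $2\delta r/s^2$.

On the other hand, if $|1/\theta-1|\le\delta/2$, Lemma 7.4 with $z=s$ gives a loss of at least $c\delta/s$ under $F_1$. Otherwise Lemma 7.4 with $z=2s$ gives the same bound under $F_2$. By Lemma 7.3, one of the two mean losses is at least $c\delta/s$. The ratio in the theorem is therefore at least $cs/r$. □
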